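# Infinite Programs with Rate and Storage Constraints: A Combinatorial Criterion for Multipliers and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time programs with dynamics $\dot x=Bu$, two-sided polyhedral bounds on the rates $u$, linear storage inequalities on $x$, and linear endpoint constraints. The matrices are constant, and the cost is locally Lipschitzian in the uniform norm of $x$. We determine exactly for which matrices the Karush–Kuhn–Tucker (KKT) conditions hold, with finite measures as multipliers, for all integrable rate bounds and all continuous storage bounds. The criterion is that no linearly independent family of elementary activities forms a closed chain in which each one supplies a stock used by the next. The same criterion characterizes Hoffman's error bound in the uniform norm for all consistent bounds. It also characterizes the existence, for all bounds, of finitely supported storage multipliers for linear terminal costs. When it fails, all these properties fail for some $C^\infty$ bounds. At a given minimizer, it suffices to check the criterion on the constraints that are active at the same instant. We apply the results to production systems and reservoirs.

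**Key words.** infinite programming, continuous linear programming, necessary optimality conditions, Farkas–Minkowski property, Hoffman's error bound, state constraints

**AMS subject classifications.** 90C34, 90C46, 49K15, 49J53

## 1. Introduction

We consider the infinite program

$$\text{minimize }\ \varphi(x)\ \text{ subject to }\ x\in\mathcal F. \tag{1.1}$$

Here $T=[0,1]$, the cost $\varphi$ is defined on $\mathcal C(T;\mathbb R^n)$ with the uniform norm, and $\mathcal F$ consists of the absolutely continuous arcs that satisfy, for some $u\in L^1(T;\mathbb R^m)$,

$$\dot x(t)=Bu(t),\qquad a(t)\le Hu(t)\le b(t)\quad\text{a.e.}, \tag{1.2}$$

$$Cx(t)\ge l(t)\ \text{ for all }t\in T,\qquad Ex:=E_0x(0)+E_1x(1)\ge e. \tag{1.3}$$

Throughout, the matrices are constant, $H$ has rank $m$, the functions $a,b$ are integrable, and $l$ is continuous. We call $(a,b,l,e)$ the *bounds*. Each row of $C$ measures a *stock*; an upper storage limit is written by adding the opposite row. Inflows and demands are absorbed in $l$. These are the constraints of separated continuous linear programming with bounded rates [1].

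Cánovas, López, Mordukhovich, and Parra [5] obtained necessary optimality conditions for nonsmooth programs with arbitrary families of linear inequalities. Their conditions involve the weak\* closure of a cone, and they take the KKT form when this cone is closed, which is the Farkas–Minkowski property. For a reservoir model they proved that this property holds only if the set of times is finite [5, Proposition 5.3]. In continuous time one is therefore left with asymptotic conditions or with discretization.

A finite linear system has multipliers and an error bound [8] for every consistent right-hand side. Which continuous-time systems behave in the same way? We answer this question for (1.2)–(1.3). The only obstruction is a *loop*: a closed chain of linearly independent activities, each raising a stock that the next one lowers (Definition 2.2).

- If the stocks that are simultaneously at their bounds never carry a loop, a local minimizer of a locally Lipschitzian cost has measure multipliers. If the cost depends on finitely many instants, the storage multipliers can be chosen with finite support (Theorem 3.1).
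- If the whole system has no loop, Hoffman's bound holds with a constant depending only on the matrices (Theorem 3.2).
- Every loop produces $C^\infty$ bounds for which both the multiplier rule and the error bound fail (Theorem 4.1).

The closest earlier results restrict the bounds. Pullan [11] proved strong duality for separated continuous linear programs with bounded rates and piecewise analytic data, and showed that it can fail without analyticity. Shindin and Weiss [13, 14] treated affine data with impulse controls. Tyndall's theorem [15] imposes sign conditions on both the matrices and the right-hand side. For rough capacities there is the continuous-time max-flow min-cut theorem of Anderson, Nash, and Philpott [2]. In control theory, uniform distance estimates rest on inward pointing conditions [3]. Hoffman constants of semi-infinite systems are studied in [4]. To our knowledge, the matrices that need no restriction on the bounds have not been identified before.

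Section 2 introduces loops and describes the systems without them. Section 3 establishes the optimality conditions and the error bound. Section 4 proves the converse and states the full characterization. Section 5 contains the applications.

The rows of $C$ are $c_i$, $i\in\mathcal I$, and $C_I$ is the submatrix with rows $I\subset\mathcal I$. We put $P(t):=\{v\mid a(t)\le Hv\le b(t)\}$ and write $\mathcal A$ for the set of arcs satisfying (1.2). Elements $x^*$ of $\mathcal C(T;\mathbb R^n)^*$ are vector measures, and $\delta_t$ is the Dirac measure. A vector $\sigma'$ *conforms* to $\sigma$ if $\sigma'_j\sigma_j>0$ whenever $\sigma'_j\ne0$.

## 2. Multipliers, loops, and cascades

The sets $P(t)$ are integrably bounded. By weak compactness in $L^1$ and the Arzelà–Ascoli theorem, $\mathcal A$ and $\mathcal F$ are closed and convex, and their closed subsets with bounded initial states are compact.

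We use the following facts from [5, Theorems 3.1(a) and 4.1]. Let $\bar x$ be a local minimizer of (1.1) with $\varphi(\bar x)$ finite. Then

$$\langle x^*,x-\bar x\rangle\ge0\quad\text{for all }x\in\mathcal F \tag{2.1}$$

holds for every Fréchet upper subgradient $x^*\in\widehat\partial^+\varphi(\bar x)$. If $\varphi$ is Lipschitzian around $\bar x$, it also holds for some $x^*$ in Ioffe's subdifferential $\partial_G\varphi(\bar x)$, which is contained in Clarke's [9].

A *multiplier for $x^*$ at $\bar x\in\mathcal F$* consists of finite nonnegative measures $\gamma=(\gamma_i)_{i\in\mathcal I}$ on $T$ and a vector $\eta\ge0$ such that

$$\langle x^*,x-\bar x\rangle\ge\langle\gamma,Cx-l\rangle+\eta\cdot(Ex-e)\quad\text{for all }x\in\mathcal A. \tag{2.2}$$

To put this in KKT form, let

$$\mu:=C^\top\gamma+E_0^\top\eta\,\delta_0+E_1^\top\eta\,\delta_1-x^*,\qquad p(t):=\mu((t,1]).$$

Since $\langle\mu,x\rangle=\mu(T)\cdot x(0)+\int_Tp\cdot\dot x\,dt$, inequality (2.2) is equivalent to

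$$\begin{gathered}\langle\gamma,C\bar x-l\rangle=0,\qquad \eta\cdot(E\bar x-e)=0,\qquad\mu(T)=0,\\ p(t)\cdot\dot{\bar x}(t)=\max_{v\in P(t)}p(t)\cdot Bv\quad\text{a.e.}\end{gathered} \tag{2.3}$$

A vector $z\ne0$ is *elementary* if $Hz$ has minimal support among the nonzero vectors in the range of $H$. Choose one elementary vector on each of the finitely many lines they span, say $z_1,\dots,z_M$. The *directions* of the system are $d_j:=Bz_j$, and $D$ is the matrix with these columns. If $H$ is the identity, we may take $D=B$. Every $v\in\mathbb R^m$ is a sum of elementary vectors $z$ with $Hz$ conforming to $Hv$; see [12] or [7, Lemma 2.1].

**Lemma 2.1 (maximizers depend only on signs).** *Let $\mathcal A\ne\emptyset$, and let $D^\top p'$ conform to $D^\top p$.*

(i) *Every maximizer of $p\cdot Bv$ on $P(t)$ also maximizes $p'\cdot Bv$.*

(ii) *For $t'<t''$ the set $Z:=\{x(t'')-x(t')\mid x\in\mathcal A\}$ is a polytope, and every maximizer of $p$ on $Z$ also maximizes $p'$.*

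*Proof.* Let $v$ be a maximizer and $v'\in P(t)$. Decompose $v'-v$ into elementary vectors as above. Each summand $z$ satisfies $v+z\in P(t)$. Hence $p\cdot Bz\le0$, and so $p'\cdot Bz\le0$. Summation gives (i).

By measurable selection, $p$ attains its maximum on $Z$, and $\int_{t'}^{t''}Bu\,dt$ is a maximizer exactly when $u(t)$ is a pointwise maximizer a.e. Thus (i) carries over to $Z$. Choose one maximizer for each sign pattern of $D^\top p$. Every linear function attains its maximum on the convex set $Z$ at one of these finitely many points, so $Z$ is their convex hull. ∎

**Definition 2.2 (loops).** A *closed chain* on $I\subset\mathcal I$ is a cyclic sequence $v_k=\pm d_{j_k}$, $k\in\mathbb Z/r\mathbb Z$, with $j_k\ne j_{k+1}$, together with rows $i_k\in I$ such that

$$c_{i_k}\cdot v_k>0>c_{i_k}\cdot v_{k+1}\quad\text{for all }k.$$

It is a *loop* if the directions $d_j$, $j\in\{j_1,\dots,j_r\}$, are linearly independent. An index may occur several times and is counted once here. The set $I$ is *loop-free* if it carries no loop.

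For example, a lossless circulation among reservoirs is a closed chain but not a loop, because its directions are dependent.

**Definition 2.3 (cascades).** The set $I$ is a *cascade* if the directions can be divided into an ordered list of groups as follows. Each group has nodes $s=0,\dots,S$, with vectors $f_s\in\mathbb R^n$ and *bundles* $q_s\in\mathbb R^I_+$, such that:

- (C1) Every direction in the group is a multiple of some $f_s-f_{s'}$, and $C_I(f_s-f_{s'})=q_s-q_{s'}$ for all $s,s'$.
- (C2) The bundles of the group have pairwise disjoint supports.
- (C3) For $s\ge1$, the support of $q_s$ is disjoint from the supports of all bundles of earlier groups.

Thus each group is a flow network whose nodes hold bundles of stocks. It is attached to the earlier groups only through its *root* $s=0$.

**Proposition 2.4 (structure of loop-free systems).** *Every loop-free set is a cascade.*

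*Proof.* Write $C$ for $C_I$. Call a direction $d$ *mixed* if $Cd$ has entries of both signs, and then call the positive and negative parts of $Cd$ its *sides*. If $d$ is not mixed, choose its sign so that $Cd\ge0$. Make it a group by itself, with $f_0=d$, $q_0=Cd$, $f_1=0$, $q_1=0$, and place it at the end of the list. It remains to arrange the mixed directions.

*Step 1: minimal dependent sets.* Take a minimal linearly dependent family of mixed directions. Scale its members to vectors $v_j$, $j\in J$, with $\sum_jv_j=0$. Draw an arc $j\to j'$ if some row is positive on $v_j$ and negative on $v_{j'}$. Every vertex has an outgoing arc. A directed cycle is a closed chain, so it must pass through all of $J$. Hence the digraph is a single cycle with no further arcs.

It follows that each row not vanishing on the family is positive on exactly one $v_j$ and negative on exactly one, namely its successor. Therefore $(Cv_j)_+=(Cv_{j'})_-$ whenever $j\to j'$. In particular, sides of members of the family that have a row in common are proportional.

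*Step 2: the groups.* Two mixed directions are equivalent if they have the same index or lie in a common minimal dependent family of mixed directions. This is an equivalence relation, and a union of independent subsets of distinct classes is independent [10, Chapter 4]. We take the classes as groups.

By Step 1, any two sides within a group are proportional or have disjoint supports. Choose representatives $q_s$ of the sides up to proportionality. Each direction then has $Cd=\alpha q_s-\beta q_{s'}$ with $\alpha,\beta>0$, and we regard it as an edge between $s$ and $s'$. This multigraph is connected, again by Step 1.

Fix a spanning tree. Rescale the $q_s$ so that $\alpha=\beta$ on its edges, and define the $f_s$ by $f_s-f_{s'}=d/\alpha$ along these edges. Then $C(f_s-f_{s'})=q_s-q_{s'}$ for all nodes. The tree directions are independent because the $q_s$ are.

Any other edge $d$ forms a closed chain with a path in the tree. Since this chain is not a loop, $d$ lies in the span of the tree directions. Thus $d=\sum_s\theta_sf_s$ with $\sum_s\theta_s=0$, and $Cd=\sum_s\theta_sq_s$. Only the two coefficients at the ends of $d$ can be nonzero. This proves (C1) and (C2).

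*Step 3: the order.* In a nonempty collection of groups, call a node *shared* if its bundle has a row in common with a bundle of another group of the collection. We claim that some group has at most one shared node.

Suppose not. In each group take the smallest subtree of the spanning tree that contains all shared nodes. The chosen edges are linearly independent. Each side of a chosen edge contains a row on which another chosen edge is nonzero. At an interior node, the other edge lies in the same subtree. At a leaf, which is shared, it lies in the subtree of another group. Hence every signed chosen direction has a successor in the sense of Definition 2.2. Following successors produces a loop, a contradiction.

Place a group with at most one shared node last in the collection, and take that node, if there is one, as its root. Repeating this with the remaining groups gives (C3). ∎

## 3. Optimality conditions and error bounds

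For $\bar x\in\mathcal F$, let $I(t):=\{i\mid c_i\cdot\bar x(t)=l_i(t)\}$ be the set of storage constraints active at time $t$. The first theorem is local, and the second is uniform in the bounds.

**Theorem 3.1 (lower and upper subdifferential KKT conditions).** *Let $\bar x$ be a local minimizer of (1.1) with $\varphi(\bar x)$ finite, and let $I(t)$ be loop-free for every $t\in T$.*

(i) *If $\varphi$ is Lipschitzian around $\bar x$, then some $x^*\in\partial_G\varphi(\bar x)$ has a multiplier at $\bar x$.*

(ii) *Every $x^*\in\widehat\partial^+\varphi(\bar x)$ has a multiplier at $\bar x$.*

(iii) *If $\varphi(x)$ depends only on the values of $x$ at finitely many instants, then $\gamma$ in (i) and (ii) can be chosen with finite support.*

**Theorem 3.2 (Hoffman's bound in continuous time).** *Let $\mathcal I$ be loop-free. There are constants $K,N$, depending only on $B,C,H,E_0,E_1$, such that the following hold for all bounds with $\mathcal F\ne\emptyset$.*

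(i) *Every absolutely continuous arc with $\dot x=Bu$ and $u\in L^1$ satisfies*

$$\operatorname{dist}(x;\mathcal F)\le K\Big(\int_T\operatorname{dist}\big(Hu;[a,b]\big)\,dt+\|(l-Cx)_+\|_\infty+|(e-Ex)_+|\Big). \tag{3.1}$$

(ii) *Whenever $\bar x\in\mathcal F$ and $x^*$ satisfy (2.1), there is a multiplier with $\|\gamma\|+|\eta|\le K\|x^*\|$. If $x^*$ is supported in $\{0,1\}$, then $\gamma$ can also be taken to be supported on at most $N$ instants.*

The proofs rest on a decomposition of discrete dual solutions. Up to a remainder of the size of the cost, every such solution is a sum of pieces of bounded complexity. For a single network, this is the classical decomposition of a potential into its level cuts. The new point is to pass these cuts through the roots of a cascade.

**Lemma 3.3 (decomposition of prices).** *Let $\mathcal I$ be a cascade. There are constants $K,N$ and a finite set $\Sigma\subset\mathbb R$, depending only on $C$ and $D$, with the following property. Suppose that*

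$$p_k-p_{k-1}=C^\top\gamma_k+\rho_k,\qquad\gamma_k\ge0,\qquad k=1,\dots,L,$$

*and put $\rho:=\sum_k|\rho_k|$. Then there is a finite decomposition*

$$D^\top p_k=\hat\sigma_k+\sum_\alpha\lambda_\alpha\sigma^\alpha_k\quad(0\le k\le L),\qquad\gamma_k=\hat\gamma_k+\sum_\alpha\lambda_\alpha\gamma^\alpha_k\quad(1\le k\le L),$$

*with weights $\lambda_\alpha>0$, such that:*

(i) *$\hat\gamma_k\ge0$ and $\gamma_k^\alpha\ge0$, while $\hat\sigma_k$ and $\sigma_k^\alpha$ conform to $D^\top p_k$;*

(ii) *$\sigma^\alpha_k-\sigma^\alpha_{k-1}=D^\top C^\top\gamma^\alpha_k$, each array $\gamma^\alpha$ has at most $N$ nonzero entries, and all entries of $\sigma^\alpha$ and $\gamma^\alpha$ lie in $\Sigma$;*

(iii) *$|\hat\sigma_0|+\sum_k|\hat\gamma_k|\le K\rho$.*

*Proof.* All constants and finite sets below, including the constants in $O(\rho)$, depend only on the cascade. In each group define the node prices

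$$\pi_{sk}:=p_k\cdot(f_s-f_0)+q_0\cdot(\gamma_1+\dots+\gamma_k).$$

By (C1),

$$\pi_{sk}-\pi_{s,k-1}=q_s\cdot\gamma_k+\rho_k\cdot(f_s-f_0),\qquad\pi_{sk}-\pi_{s'k}=p_k\cdot(f_s-f_{s'}). \tag{3.2}$$

Let $J_g$ be the union of the supports of the nonroot bundles of group $g$, and let $J_0$ contain the remaining rows. By (C2) and (C3), these sets are disjoint, and the root bundle of group $g$ is supported in $J_0\cup\dots\cup J_{g-1}$.

We construct weighted *pieces* by induction on $g$. At stage $g$, a piece consists of an array $\gamma^\alpha\ge0$ on the rows $J_0\cup\dots\cup J_g$ and of node prices $\pi^\alpha$ for the first $g$ groups. The remainders are $\hat\gamma:=\gamma-\sum\lambda_\alpha\gamma^\alpha$ and $\hat\pi:=\pi-\sum\lambda_\alpha\pi^\alpha$. We maintain three properties on these rows and groups.

- (A) We have $\pi^\alpha_{sk}-\pi^\alpha_{s,k-1}=q_s\cdot\gamma^\alpha_k$. The array $\gamma^\alpha$ has boundedly many nonzero entries, and the entries of $\gamma^\alpha,\pi^\alpha$ lie in a fixed finite set.
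- (B) Within a group, $\pi_{sk}\le\pi_{s'k}$ implies the same inequality for $\hat\pi$ and for each $\pi^\alpha$.
- (C) The remainder $\hat\gamma$ is nonnegative with total mass $O(\rho)$. Within a group, all the numbers $\hat\pi_{sk}$ lie in an interval of length $O(\rho)$.

At stage $0$, take the unit arrays at positions $(i,k)$, $i\in J_0$, with weights $\gamma_{ik}$. Suppose now that stage $g-1$ is complete, and consider the nodes of group $g$.

*Step 1: good levels.* Join the successive prices of each node by a path on the real line. For a nonroot node $s$, step $k$ consists of upward segments of lengths $q_{si}\gamma_{ik}$, one for each $i\in\operatorname{supp}q_s$. These are followed by an *error segment* of signed length $\rho_k\cdot(f_s-f_0)$. For the root, step $k$ consists of upward segments of lengths $\lambda_\alpha q_0\cdot\gamma_k^\alpha$, one for each piece. These are followed by an error segment of length $q_0\cdot\hat\gamma_k$. The error segments have total length $O(\rho)$.

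Let $\Omega$ be the smallest interval containing all these paths. Call a level $y\in\Omega$ *good* if it lies in no error segment, is not an endpoint of a segment, and differs from all $\pi_{sk}$. The other levels, called *bad*, have measure $O(\rho)$. Only error segments go down. Hence each node crosses a good level at most once, and does so upward.

*Step 2: extending the old pieces.* Regard piece $\alpha$ as a continuum of copies indexed by $\theta\in(0,\lambda_\alpha)$ and weighted by $d\theta$. For each $k$ with $w_k:=q_0\cdot\gamma_k^\alpha>0$, let $y_k(\theta)$ be the point at height $\theta w_k$ above the lower end of the root segment belonging to $(\alpha,k)$. Discard the copy if some $y_k(\theta)$ is bad.

The discarded weight is $O(\rho)$. Indeed, the root path is nondecreasing, so its segments have disjoint interiors. Their intersections with the bad set thus have total length $O(\rho)$. Moreover, by (A) the positive $w_k$ are bounded away from zero. Discarded copies pass to the remainder, which preserves (B) and (C) for the earlier rows and groups.

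To each retained copy attach the nondecreasing function

$$F(y):=\sum_{k:\,w_k>0}w_k\,\mathbf 1\{y>y_k(\theta)\}.$$

In addition, create a new piece for every good level $y'$ that the root does not cross. Give it the weight $dy'$, zero values on the earlier rows and groups, and the function $F(y):=\mathbf 1\{y>y'\}$.

For a piece of either kind, define its prices in group $g$ to be $F(\pi_{sk})$. For $s\ge1$ and $i\in\operatorname{supp}q_s$, define its entry at $(i,k)$ to be the total jump of $F$ in the segment belonging to $(s,i,k)$, divided by $q_{si}$.

All jumps of $F$ lie at good levels, so Step 1 gives the increment identity in (A) at every node, including the root. The number of jumps is bounded, and their sizes lie in a fixed finite set, which gives the rest of (A). Only finitely many different arrays occur, so we merge equal ones into a finite weighted family. Each piece satisfies (B) because $F$ is nondecreasing.

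*Step 3: the new remainder.* Integrate the jump measures $dF$ against the weights. Since $w_k\,d\theta=dy_k$, the result is Lebesgue measure on a set $Y\subset\Omega$. Apart from a null set, $\Omega\setminus Y$ consists of bad levels and levels of discarded copies. Its measure is therefore $O(\rho)$. Now

$$\hat\pi_{sk}=\Phi(\pi_{sk}),\qquad\Phi(y):=y-\operatorname{meas}\big(Y\cap(-\infty,y)\big).$$

The function $\Phi$ is nondecreasing and varies by $O(\rho)$ on $\Omega$. This gives (B) and the last assertion of (C).

On a new row $i\in\operatorname{supp}q_s$, the number $q_{si}\hat\gamma_{ik}$ is the measure of the part of the segment $(s,i,k)$ outside $Y$, so it is nonnegative. By (3.2) and (A),

$$\sum_kq_s\cdot\hat\gamma_k=\hat\pi_{sL}-\hat\pi_{s0}-\sum_k\rho_k\cdot(f_s-f_0)=O(\rho).$$

This proves (C) and completes the induction.

Finally, for $d_j=\kappa(f_s-f_{s'})$ set $\sigma^\alpha_{jk}:=\kappa(\pi^\alpha_{sk}-\pi^\alpha_{s'k})$, and define $\hat\sigma$ in the same way from $\hat\pi$. Assertions (i)–(iii) follow from (A)–(C) and (3.2). ∎

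We apply the lemma to a slightly more general system. Let $0=\tau_0<\dots<\tau_R=1$. On the *phase* $[\tau_{h-1},\tau_h]$ impose only the storage constraints from a set $I_h$. Replace the endpoint constraints by a finite system $Ex:=\sum_{h=0}^RE_hx(\tau_h)\ge e$.

**Proposition 3.4 (uniformly bounded dual solutions).** *Suppose that each $I_h$ is a cascade, that $Ex\ge e$ bounds $x(0)$, and that the feasible set $\mathcal F'\subset\mathcal A$ of this system is nonempty. Then for every $x^*$ there are $\gamma\ge0$ and $\eta\ge0$, with $\gamma_i$ supported in the phases where row $i$ is imposed, such that $\|\gamma\|+|\eta|\le K\|x^*\|$ and*

$$\langle x^*,x\rangle-\langle\gamma,Cx-l\rangle-\eta\cdot(Ex-e)\ge\min_{\mathcal F'}\langle x^*,\cdot\rangle\quad\text{for all }x\in\mathcal A. \tag{3.3}$$

*If $x^*$ is supported in $\{\tau_0,\dots,\tau_R\}$, then $\gamma$ can also be taken to be supported on at most $N$ instants. The constants $K,N$ depend only on $R$ and the matrices.*

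*Proof.* *Step 1: a finite grid.* Take a grid $t_0<\dots<t_L$ containing all $\tau_h$. Impose the storage constraints only on the grid, and suppose that $x^*=\sum_kx_k^*\delta_{t_k}$. For this step, include the storage constraints at the times $\tau_h$ in the system $Ex\ge e$.

By Lemma 2.1, minimizing $x^*$ is a finite linear program in the variables $x_k=x(t_k)$, with $x_k-x_{k-1}$ ranging over a polytope $Z_k$. Fix a solution $\tilde x$. Linear programming duality gives multipliers $\gamma_k,\eta\ge0$, complementary to $\tilde x$, and vectors $p_k$ with $p_0=p_{L+1}=0$, such that

$$p_k-p_{k+1}=\begin{cases}E_h^\top\eta-x_k^*&\text{if }t_k=\tau_h,\\ C^\top\gamma_k-x_k^*&\text{otherwise},\end{cases} \tag{3.4}$$

and $\tilde x_k-\tilde x_{k-1}$ maximizes $p_k$ on $Z_k$. Conversely, summation by parts shows that any such multipliers satisfy (3.3) for the grid problem.

In each phase, read the prices backward in time and apply Lemma 3.3 to $C_{I_h}$, with $\rho\le\|x^*\|$. We keep the remainders and vary the weights. The unknowns are new weights $\lambda'_\alpha\ge0$, a vector $\eta'\ge0$ supported in $\operatorname{supp}\eta$, and, for each phase, a new price $\zeta_h\in\mathbb R^n$ on its last grid interval. Put

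$$\gamma':=\hat\gamma+\sum_\alpha\lambda'_\alpha\gamma^\alpha,$$

and compute the new prices $p'_k$ within each phase from $\zeta_h$ by the second line of (3.4). Require the first line of (3.4) at every $\tau_h$, and in every phase require

$$D^\top\zeta_h=\hat\sigma_0+\sum_\alpha\lambda'_\alpha\sigma_0^\alpha. \tag{3.5}$$

These are $(R+1)n+RM$ linear equations, and the original values solve them. By Lemma 3.3(ii), their coefficient columns belong to a finite set determined by $R$ and the matrices. By Lemma 3.3(iii), their right-hand side is $O(\|x^*\|)$. Split each $\zeta_h$ into positive and negative parts. Carathéodory's theorem for cones gives a nonnegative solution that uses linearly independent columns. It has boundedly many nonzero entries. Its size is $O(\|x^*\|)$, since there are only finitely many independent sets of columns.

By Lemma 3.3(ii), identity (3.5) propagates through the phase. Thus each $D^\top p'_k$ is a nonnegative combination of vectors conforming to $D^\top p_k$. By Lemma 2.1, $\tilde x_k-\tilde x_{k-1}$ maximizes $p'_k$ on $Z_k$. Complementarity is preserved because the supports have not grown. Hence $(\gamma',\eta')$ satisfies (3.3) for the grid problem and has the required norm bound. If $x^*$ is supported at the times $\tau_h$, then $\rho=0$ in every phase. In that case $\hat\gamma=0$, and $\gamma'$ has boundedly many atoms.

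*Step 2: the limit.* Take nested grids with mesh tending to zero. Approximate $x^*$ by moving its mass to nearest grid points. The approximations have norm at most $\|x^*\|$ and converge to $x^*$ uniformly on compact sets of arcs. The feasible sets of the grid problems are compact and decrease to $\mathcal F'$. Their optimal values therefore converge to the right-hand side of (3.3).

A subsequence of the multipliers from Step 1 converges weak\*, and (3.3) passes to the limit for each fixed $x\in\mathcal A$. The limit inherits nonnegativity, the norm bound, the support restrictions, and any bound on the number of support points. ∎

*Proof of Theorem 3.1.* Let $x^*$ satisfy (2.1). Every $t$ has a neighborhood on which $I(t')\subset I(t)$. By compactness, $T$ can be divided into finitely many phases such that all rows active during phase $h$ lie in a loop-free set $I_h$. By Proposition 2.4, each $I_h$ is a cascade.

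In each phase drop the other rows. They are satisfied by $\bar x$ with a uniform margin, so $\bar x$ remains a local minimizer of $x^*$, and by convexity a global one. Add the constraints $|x(0)-\bar x(0)|_\infty\le1$ and apply Proposition 3.4. Taking $x=\bar x$ in (3.3) shows that the added constraints have zero multipliers. This gives (2.2), and hence (i) and (ii).

If $\varphi$ depends on finitely many instants, its Clarke subgradients and Fréchet upper subgradients annihilate every function vanishing at those instants. They are thus supported there. Including these instants among the $\tau_h$ gives (iii). ∎

*Proof of Theorem 3.2.* Assertion (ii) follows as above with one phase and $I_1=\mathcal I$.

For (i), first let $x\in\mathcal A$. Add a box constraint on the initial state that is satisfied by $x$ and by some feasible arc. Let $\mathcal F'\subset\mathcal F$ be the resulting set. By separation, there is $x^*$ with $\|x^*\|\le1$ and

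$$\operatorname{dist}(x;\mathcal F')=\min_{\mathcal F'}\langle x^*,\cdot\rangle-\langle x^*,x\rangle.$$

Now (3.3) gives (3.1), with a constant independent of the size of the box.

For general $u$, replace $u(t)$ by its projection onto $P(t)$ and keep $x(0)$ fixed. By Hoffman's theorem for finite systems [8], $\operatorname{dist}(u(t);P(t))$ is at most a constant depending on $H$ times $\operatorname{dist}(Hu(t);[a(t),b(t)])$. The arc and its remaining residuals thus change by at most a constant times the integral in (3.1). ∎

**Corollary 3.5 (polyhedral reachable sets).** *If $\mathcal I$ is loop-free and $\mathcal F$ is nonempty and bounded, then $\{(x(0),x(1))\mid x\in\mathcal F\}$ is a polytope.*

*Proof.* For each linear function of the endpoints, choose a minimizer and a multiplier as in Theorem 3.2(ii). List in order the support points of $\gamma$ together with $0$ and $1$. Record the rows charged at each of these times, the support of $\eta$, and the signs of $D^\top p$ between consecutive times. There are finitely many possible records.

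Suppose two functions have the same record. Move the atoms of the second multiplier to the times of the first. By (2.3) and Lemma 2.1, the result is a multiplier for the second function at the minimizer of the first. Hence finitely many points suffice to minimize all linear functions on this convex set. ∎

## 4. Necessity of the criterion

We now show that the hypothesis of Theorem 3.1 cannot be relaxed by admitting any further set of simultaneously active rows.

**Theorem 4.1 (every loop gives a smooth counterexample).** *Let $I\subset\mathcal I$ carry a loop, and let the only endpoint constraint be $x(0)=0$. Then there are $a,b,l\in C^\infty(T)$ and a linear function $\varphi$ of $x(1)$ such that $\bar x=0$ solves (1.1) and $I(t)\subset I$ for all $t$, but $\varphi$ has no multiplier at $\bar x$. Moreover, for every $K$, estimate (3.1) fails at arcs of $\mathcal A$ arbitrarily close to $\bar x$.*

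*Proof.* *Step 1: a shortest loop.* Choose a loop on $I$ of least length $r$. We claim that $c_{i_k}$ vanishes on all its directions other than $d_{j_k}$ and $d_{j_{k+1}}$. Let $j_s\notin\{j_k,j_{k+1}\}$. If $c_{i_k}\cdot v_s>0$, then $v_{k+1},\dots,v_s$, closed by the row $i_k$, is a shorter loop. If $c_{i_k}\cdot v_s<0$, the same is true of $v_s,\dots,v_k$. This proves the claim.

The directions of the loop form a basis of their span $V$. Let $U_k(x)$ be the coefficient of $v_k$ in the expansion of $x\in V$ in this basis, and extend $U_k$ linearly to $\mathbb R^n$. By the claim,

$$c_{i_k}\cdot x=\beta_k\big(\kappa_kU_k(x)-U_{k+1}(x)\big)\quad(x\in V),\qquad\beta_k,\kappa_k>0. \tag{4.1}$$

Reversing the loop and changing all signs replaces each $\kappa_k$ by its reciprocal. We may therefore assume that $\kappa_1\cdots\kappa_r\ge1$. Extend the indices periodically to $\mathbb Z$.

*Step 2: the bounds.* For integers $k\le0$ put $t_k:=1/(1+|k|)$. For $k\le-1$, let $\psi_k\ge0$ be a rescaled copy of a fixed smooth bump, with support inside $(t_k,t_{k+1})$ and integral $e^{-k^2}$. On $[t_k,t_{k+1}]$ set

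$$b(t)=-a(t):=\psi_k(t)\,|Hz_{j_{k+1}}|,$$

with the absolute value taken componentwise. All derivatives tend to zero as $t\downarrow0$, so $a$ and $b$ extend smoothly by $a(0)=b(0)=0$. Since $z_{j_{k+1}}$ is elementary, $P(t)$ is the segment with ends $\pm\psi_k(t)z_{j_{k+1}}$.

For $i\in I$, let $l_i\le0$ be a smooth function whose zero set is the closed set $\{0\}\cup\{t_{k+1}\mid k\le-1,\ i_k=i\}$. For $i\notin I$ put $l_i:=-1$. Then $\bar x=0$ is feasible and $I(t)\subset I$.

*Step 3: optimality.* Let $x\in\mathcal A$ with $x(0)=0$. This arc stays in $V$. Put $y_k:=U_k(x(t_k))$, so that $|y_k|=O(e^{-k^2})$. Since $j_k\ne j_{k+1}$, the coordinate $U_k(x)$ is constant on $[t_k,t_{k+1}]$. By (4.1),

$$c_{i_k}\cdot x(t_{k+1})=\beta_k(\kappa_ky_k-y_{k+1}). \tag{4.2}$$

If $x$ is feasible, then $y_{k+1}\le\kappa_ky_k$. Hence $y_0\le\kappa_{-1}\cdots\kappa_k\,y_k$, and the right-hand side tends to zero as $k\to-\infty$. Thus $\varphi(x):=-U_0(x(1))$ is nonnegative on $\mathcal F$, and $\bar x$ is optimal.

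*Step 4: amplification of small violations.* Fix $N\in\mathbb N$ and $\varepsilon>0$. Let $x^\varepsilon$ vanish up to time $t_{-Nr}$. On each later interval $[t_k,t_{k+1}]$, use the constant multiple of $\psi_kz_{j_{k+1}}$ as control that gives

$$y_{k+1}=\kappa_ky_k+\varepsilon.$$

This control is proportional to $\varepsilon$, so $x^\varepsilon\in\mathcal A$ when $\varepsilon$ is small, depending on $N$.

The arc is constant on a neighborhood of each zero of $l_i$, and these neighborhoods do not depend on $\varepsilon$. On them, (4.2) gives $c_i\cdot x^\varepsilon\ge-\beta\varepsilon$, where $\beta:=\max_k\beta_k$. Outside them, $l_i$ is bounded above by a negative constant, so the constraint holds for small $\varepsilon$. Finally, $y_0/\varepsilon$ is a sum of positive terms, of which $N$ are powers of $\kappa_1\cdots\kappa_r$. Consequently, for small $\varepsilon$,

$$\|(l-Cx^\varepsilon)_+\|_\infty\le\beta\varepsilon,\qquad\varphi(x^\varepsilon)\le-N\varepsilon. \tag{4.3}$$

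A multiplier in (2.2) would give $N\le\beta\sum_i\gamma_i(T)$ for every $N$, which is impossible. Since $\varphi\ge0$ on $\mathcal F$, we also have $\operatorname{dist}(x^\varepsilon;\mathcal F)\ge N\varepsilon/\|\varphi\|$. For large $N$ this contradicts (3.1). ∎

**Theorem 4.2 (full characterization).** *For matrices $B,C,H$ with $H$ of rank $m$, the following are equivalent.*

(a) *$\mathcal I$ is loop-free.*

(b) *$\mathcal I$ is a cascade.*

(c) *For all endpoint constraints, all bounds, and all locally Lipschitzian $\varphi$, every local minimizer $\bar x$ of (1.1) has a multiplier for some $x^*\in\partial_G\varphi(\bar x)$.*

(d) *For all endpoint constraints and all bounds, every minimizer of a linear function of $x(1)$ has a multiplier with finitely supported $\gamma$.*

(e) *For all $E_0,E_1$, estimate (3.1) holds with one constant for all bounds with $\mathcal F\ne\emptyset$.*

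*Proof.* Proposition 2.4 gives (a)$\Rightarrow$(b). The proof of Theorem 3.2 uses only (b), and together with (2.1) it yields (c), (d), and (e). Each of these implies (a) by Theorem 4.1. ∎

*Remark 4.3 (verifying the criterion).* The proof of Proposition 2.4 is a test. Compute the equivalence classes of mixed directions by Gaussian elimination, check that each is a network of bundles, and repeatedly remove a class with at most one shared node. By Theorem 4.2, the test succeeds exactly for loop-free systems. For rational matrices it takes time polynomial in the size of $C$ and $D$. For general $H$ the number of directions can be exponential.

*Remark 4.4 (scope and related methods).* Passing to the limit from bounded discrete dual solutions is a standard method; see [13, 15]. In [13] the bound comes from a Slater condition, whereas here it comes from Lemma 3.3. Conditions on cycles of stocks and activities also occur, for a different purpose, in reaction network theory [6].

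The finite support in Theorem 3.1(iii) is compatible with [5, Proposition 5.3], because it concerns only the storage multipliers and only costs depending on finitely many instants. Our results do not cover drift terms, time-dependent matrices, or unbounded rates. Theorem 4.1 uses the freedom to choose both rate bounds, which may coincide.

## 5. Applications to production and water resources

Consider first the capacitated separated continuous linear program

$$\text{minimize }\int_Tg(t)\cdot u(t)\,dt\quad\text{subject to}\quad a\le u\le b,\qquad C\int_0^tu(s)\,ds\ge l(t),\ \ t\in T. \tag{5.1}$$

We say that *strong duality* holds if, for some finite measure $\gamma\ge0$ attached to the storage constraints, the minimum of the Lagrangian over $a\le u\le b$ equals the optimal value of (5.1).

**Proposition 5.1 (strong duality without analyticity).** *The following are equivalent.*

(a) *Strong duality holds in (5.1) for all integrable $a,b$ and continuous $l$ for which the problem is feasible, and for all $g$ of bounded variation.*

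(b) *The columns of $C$ can be reordered and multiplied by $\pm1$ so that every positive entry is the first nonzero entry of its row.*

*If (b) fails, then strong duality fails for some constant $g$ and some $C^\infty$ bounds.*

*Proof.* Take $B$ and $H$ to be the identity and $x(0)=0$. Integration by parts makes the cost a continuous linear functional of $x$. The directions are the unit vectors, so each group constructed in Proposition 2.4 consists of one direction and has two nodes. Choose the sign of its column so that it is a positive multiple of $q_1-q_0$. Then (C3) gives (b).

Conversely, under (b) the positive and negative parts of each column serve as $q_1$ and $q_0$ of a cascade. Thus (b) is equivalent to loop-freeness. Theorem 3.2(ii) gives (a) in that case, and (4.3) excludes strong duality otherwise. ∎

Condition (b) describes production systems in which each item has at most one producing activity, and that activity precedes all its consumers. Assembly, joint products, and arbitrary yields are allowed. Total unimodularity is neither necessary nor sufficient: the matrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ violates (b).

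The next application uses the local form of the criterion. Let $\mathbf e_i$ denote the unit vectors of $\mathbb R^n$.

**Proposition 5.2 (reservoirs with positive capacities).** *Suppose that the storage constraints are $l_i(t)\le x_i(t)\le h_i(t)$ for $i$ in a set $W$ of coordinates, with continuous $l_i<h_i$. Suppose also that each direction either has at most one nonzero coordinate in $W$ or is a multiple of some $\mathbf e_i-\mathbf e_{i'}$. Then every active set $I(t)$ is loop-free, so Theorem 3.1 applies at every local minimizer with finite cost.*

*Proof.* An active set contains at most one of the two rows $\pm\mathbf e_i$. Every direction in a closed chain is therefore a multiple of $\mathbf e_i-\mathbf e_{i'}$ with $i,i'\in W$. The chain is a closed walk in the multigraph of these directions, with distinct consecutive edges. Its edges contain a cycle, so its directions are dependent. ∎

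This covers a bounded-rate version of the reservoir model in [5, section 5]. Let $u_i$ be the feed rate of reservoir $i$, with $0\le u_i\le\bar u_i$ and with $\sum_iu_i$ at least the demand. Let $s_i$ be its cumulative sales and $w_i:=\int_0^tu_i+s_i$ its total withdrawal. The storage constraints bound $w_i$ from both sides, with a gap equal to the capacity. We differ from [5] in two respects: the selling rates $\dot s_i$ have integrable bounds, and the cost is a function of the cumulative quantities $(w,s)$.

The directions are

$$\mathbf e_{w_i},\qquad\mathbf e_{w_i}-\mathbf e_{w_{i'}},\qquad\mathbf e_{w_i}+\mathbf e_{s_i}.$$

For positive capacities and a locally Lipschitzian cost, Proposition 5.2 gives the KKT conditions (2.3) on the whole time interval. This holds for all integrable inflows and demands and all linear endpoint constraints. If the cost depends only on the final state, then $p$ can be chosen as a step function. It changes at finitely many instants, at each of which some reservoir is empty or full.

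A small change in the model can destroy this conclusion. Connect two reservoirs by a turbine and a pump with separately bounded rates, and record the net energy produced as a third state. The directions are $(-1,1,\alpha)$ and $(1,-1,-\beta)$. They form a closed chain on the two lower storage bounds, and this chain is a loop exactly when $\alpha\ne\beta$. By Theorem 4.1, any round-trip energy loss thus admits smooth bounds, with positive capacities, and a linear terminal cost for which no multiplier exists.

## References

[1] E. J. Anderson and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

[2] E. J. Anderson, P. Nash, and A. B. Philpott, *A class of continuous network flow problems*, Math. Oper. Res., 7 (1982), pp. 501–514.

[3] P. Bettiol, H. Frankowska, and R. B. Vinter, *$L^\infty$ estimates on trajectories confined to a closed subset*, J. Differential Equations, 252 (2012), pp. 1912–1933.

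[4] J. Camacho, M. J. Cánovas, and J. Parra, *From calmness to Hoffman constants for linear semi-infinite inequality systems*, SIAM J. Optim., 32 (2022), pp. 2859–2878.

[5] M. J. Cánovas, M. A. López, B. S. Mordukhovich, and J. Parra, *Variational analysis in semi-infinite and infinite programming, II: Necessary optimality conditions*, SIAM J. Optim., 20 (2010), pp. 2788–2806.

[6] G. Craciun and M. Feinberg, *Multiple equilibria in complex chemical reaction networks: II. The species-reaction graph*, SIAM J. Appl. Math., 66 (2006), pp. 1321–1338.

[7] F. Ekbatani, B. Natura, and L. A. Végh, *Circuit imbalance measures and linear programming*, arXiv:2108.03616, 2021.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[9] A. D. Ioffe, *Approximate subdifferentials and applications, III: The metric theory*, Mathematika, 36 (1989), pp. 1–38.

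[10] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford, 2011.

[11] M. C. Pullan, *A duality theory for separated continuous linear programs*, SIAM J. Control Optim., 34 (1996), pp. 931–965.

[12] R. T. Rockafellar, *The elementary vectors of a subspace of $\mathbb R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, 1969, pp. 104–127.

[13] E. Shindin and G. Weiss, *Symmetric strong duality for a class of continuous linear programs with constant coefficients*, SIAM J. Optim., 24 (2014), pp. 1102–1121.

[14] E. Shindin and G. Weiss, *Structure of solutions for continuous linear programs with constant coefficients*, SIAM J. Optim., 25 (2015), pp. 1276–1297.

[15] W. F. Tyndall, *A duality theorem for a class of continuous linear programming problems*, J. Soc. Indust. Appl. Math., 13 (1965), pp. 644–666.
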